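# Fast multitask Gaussian processes with arbitrary sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairing a lattice or digital sequence with a shift-invariant kernel allows a multitask Gaussian process to be fitted exactly with fast transforms. For $T$ tasks and $N$ samples in total, the algorithm of Sorokin, Robbe, Liu, Mak, and Hickernell needs every sample size to be a power of two, and its work and storage reach order $N^2$ when the sizes are unbalanced. We remove both limitations. For arbitrary sample sizes in dimension $d$, we compute the Gram determinant, linear solves, training losses, and their gradients with $O(TN(d+\log(2N/T))+T^{\beta-1}N)$ work and $O(TN)$ storage. Here $\beta=3$ for classical matrix products, and $\beta$ may be taken arbitrarily close to the matrix multiplication exponent. For fixed $T$ and $d$ this gives $O(N\log N)$ work and $O(N)$ storage for every allocation of samples. The same budget suffices to update the likelihood and the Bayesian cubature posterior after each of $N$ adaptively allocated observations. We also prove lower bounds for methods that accept a general shift-invariant kernel. With optimally implemented transforms, our arithmetic cost is optimal up to a constant for fixed $T$, and optimal in the worst case up to a factor $T^\varepsilon$ for growing $T$.

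## 1. Introduction

Studies based on expensive computer experiments often involve several related simulators, or tasks. A multitask Gaussian process (MTGP; [5]) models them jointly, so that runs of one simulator improve predictions for the others. The simulators may differ greatly in cost. A natural design then has many runs of the cheap tasks and few runs of the expensive ones.

Fitting an MTGP to $N$ observations by a dense Cholesky factorization takes $O(N^3)$ work and $O(N^2)$ storage. Inducing points [13] and iterative solvers [8] lower these costs through approximation. When the inputs can be designed, exact methods are available. A low-discrepancy (LD) point set with group structure, paired with a kernel invariant under that group, has a Gram matrix that is diagonalized by a fast Fourier or Walsh–Hadamard transform [17, 18, 9].

Sorokin, Robbe, Liu, Mak, and Hickernell [15] brought these pairings to the multitask setting, with a separate shift and a sample size $n_t=2^{m_t}$ for each task. Their main theorem, restated below as Theorem 2.1, gives nearly linear cost for equal sample sizes. In general, its work and storage bounds both contain the term $N^2/n_{\min}$, where $n_{\min}=\min_t n_t$. A single small task therefore makes the cost quadratic. Moreover, a task can only be refined by doubling its sample size.

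| method | sample sizes | computations | storage |
|---|---|---|---|
| dense Cholesky | arbitrary | $N^3$ | $N^2$ |
| [15] | equal powers of two | $N\log N$ | $N$ |
| [15] | powers of two | $N\log N+N^2/n_{\min}$ | $N^2/n_{\min}$ |
| **Theorem 3.4** | **arbitrary** | $N\log N$ | $N$ |

*Table 1. Orders of the cost of exact MTGP fitting for $d,T=O(1)$.*

In this work we show that every allocation of $N$ samples can be handled at the cost of the balanced allocation (Table 1). We cut all tasks into blocks of one common length, close to $N/T$. This produces $O(T)$ blocks, at most one of which is incomplete in each task. We eliminate the complete blocks, halve the incomplete ones, and repeat. Each halving takes place in the frequency domain and halves the number of frequencies, so the costs form a geometric series. Theorem 3.4 gives the resulting bounds, Theorem 3.7 treats sequential sampling, and Theorem 4.2 gives lower bounds.

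Several ingredients come from other areas. Halving a circulant matrix in the frequency domain is the basic step of the fast Fourier orthogonalization of Ducas and Prest [7]. Their factorization contains all leading minors of a bit-reversed circulant matrix, so it implicitly covers one lattice task of arbitrary size, with $O(N\log N)$ work and storage. With several circulant blocks it processes one block after another, whereas we must truncate all tasks at once. For sizes that are powers of two, one could also apply sparse elimination (see [14]) to the transformed matrix in [15], but that matrix is not available for other sizes. Our sequential update schedule is the one used in successive cancellation decoding of polar codes [2, 11]. The lower bounds adapt the determinant argument of Baur and Strassen [3] and use results of Schönhage [12] and Bluestein [4].

## 2. Background & Preliminaries

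### 2.1. Multitask Gaussian Processes

Let $f(t,x)$, for $t\in\{1,\dots,T\}$ and $x\in[0,1)^d$, be a Gaussian process with task means $\tau=(\tau_t)_t$ and real covariance kernel $K$. Task $t$ is observed at the points $x_{ti}$, $0\le i<n_t$, with independent Gaussian noise of variance $\xi_t\ge0$. Put $N=\sum_t n_t$. Let $y\in\mathbb R^N$ hold the observations and let $\tilde K$ be their covariance matrix. Let $E\in\{0,1\}^{T\times N}$ have as its $t$-th row the indicator of task $t$.

With $y_\tau=y-E^\intercal\tau$, the maximum likelihood (MLE) and generalized cross validation (GCV) losses are
$$
\mathcal L_{\rm MLE}=y_\tau^\intercal\tilde K^{-1}y_\tau+\log|\tilde K|,\qquad
\mathcal L_{\rm GCV}=\frac{y_\tau^\intercal\tilde K^{-2}y_\tau}{(\operatorname{trace}\tilde K^{-1})^2}.\tag{2.1}
$$
Their minimizers in $\tau$ solve
$$
(E\tilde K^{-j}E^\intercal)\hat\tau=E\tilde K^{-j}y\tag{2.2}
$$
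with $j=1$ and $j=2$, respectively. A posterior mean or covariance requires $O(N)$ kernel values and one solve with $\tilde K$.

The usual model is a *product kernel* $K((t,x),(t',x'))=R_{tt'}Q(x,x')$, where $R=\Gamma\Gamma^\intercal+\operatorname{diag}(\zeta)$ and $\Gamma$ has at most $T$ columns.

### 2.2. Fast Gaussian Processes

Write $i=\sum_p i_p2^p$ in binary, and set $v(i)=\sum_p i_p2^{-p-1}$ and $\iota=\sqrt{-1}$. Each of the two pairings consists of a group of points, an LD sequence $(z_i)$, a group law $\boxplus$ on $\mathbb N_0$, and characters $\chi_k$.

1. **(SI-LAT)** Points are added modulo one, and $z_i=v(i)g\bmod1$ for some $g\in\mathbb N^d$. The index law is defined by $v(i\boxplus i')=(v(i)+v(i'))\bmod1$, and $\chi_k(i)=e^{2\pi\iota kv(i)}$.
2. **(DSI-DSEQ)** Points have dyadic rational coordinates and are added by digitwise XOR, and $z_i=\bigoplus_p i_pg_p$ for fixed points $g_p$. The index law is XOR, and $\chi_k(i)=(-1)^{\sum_pk_pi_p}$.

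In both cases we write $+$ and $-$ for the operations on points, and $\boxminus$ for subtraction of indices. The set $G_\ell=\{0,\dots,2^\ell-1\}$ is a subgroup, and
$$
z_{i\boxplus i'}=z_i+z_{i'},\qquad s\boxplus i=s+i\quad\text{if }2^\ell\mid s\text{ and }i\in G_\ell.\tag{2.3}
$$
The functions $\chi_k$ with $k<2^\ell$ restrict to the characters of $G_\ell$. For $i,k<2^\ell$ the definitions give
$$
\chi_{k+2^\ell}(i)=\chi_k(i),\qquad \chi_{k+2^\ell}(2^\ell)=-\chi_k(2^\ell).\tag{2.4}
$$

The matrix $V_\ell=2^{-\ell/2}(\chi_k(i))_{i,k<2^\ell}$ is unitary. It differs from $V_\ell^\dagger$ only by permutations of rows and columns. We call multiplication by either matrix a *transform*; it costs $O(2^\ell(\ell+1))$. Convolution with a function $h$ on $G_\ell$, written $u\mapsto h*u$, has the matrix
$$
M_h:=(h(i\boxminus i'))_{i,i'}=V_\ell\operatorname{diag}(2^{\ell/2}V_\ell^\dagger h)V_\ell^\dagger.\tag{2.5}
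$$

The result we improve is the following.

**Theorem 2.1** ([15, Theorem 3.2]). *Let $x_{ti}=z_i+\Delta_t$, let $K$ be a product kernel with $Q(x,x')=\hat Q(x-x')$, and let $n_1\ge\dots\ge n_T$ be powers of two. Then $|\tilde K|$ and $\tilde K^{-1}y$ can be found with*
$$
O\Big(\sum_{t=1}^T(T-t+1)n_t(d+\log n_t)+\sum_{t=2}^T\frac{(n_1+\dots+n_{t-1})^2}{n_t}+\frac{N^2}{n_T}\Big)
$$
*computations and $O(\sum_t(T-t+1)n_t+N^2/n_T)$ storage.*

### 2.3. Cost Model

We count exact scalar operations. As in [15], one kernel value costs $O(d)$, and design points and hyperparameters are not counted as storage. For gradients we assume that $Q$ has $O(d)$ parameters and that the gradient of one value of $Q$ costs $O(d)$.

Let $\omega$ be the exponent of matrix multiplication over $\mathbb C$, and fix $\beta\in(\omega,3]$. It is known that $\omega<2.372$ [1], and a recent preprint reports $\omega\le9/4$ [10]. No argument below depends on the value. A product of $q\times q$ matrices takes $O(q^\beta)$ computations and $O(q^2)$ storage. By block recursion without pivoting, so do the inverse and determinant of a Hermitian positive definite matrix [16]. Implied constants may depend on $\beta$.

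## 3. Proposed Fast MTGPs with Arbitrary Sample Sizes

### 3.1. Design Points, Kernels, and Panels

**Condition 3.1.** In either pairing, the sizes $n_1,\dots,n_T\in\mathbb N$ are arbitrary, and $x_{ti}=z_i+\Delta_t$ for arbitrary shifts $\Delta_t$. The kernel has the form $K((t,x),(t',x'))=\hat K_{tt'}(x-x')$, and $\tilde K$ is positive definite.

This includes the kernels of Theorem 2.1 and their sums.

We also use points of the sequences that have not been observed. Call any pair $(t,i)$ with $i\in\mathbb N_0$ a *site*, and define
$$
C((t,i),(t',i'))=K((t,x_{ti}),(t',x_{t'i'}))+\xi_t\delta_{tt'}\delta_{ii'}.
$$
Then $\tilde K=C(\mathcal I,\mathcal I)$, where $\mathcal I=\{(t,i):i<n_t\}$. No simulator output is needed outside $\mathcal I$.

A *panel of level $\ell$* is a set $\{(t,s+i):i\in G_\ell\}$ with $2^\ell\mid s$. Consider a list of $J$ distinct panels of level $\ell$, which we identify with its set of sites. For a vector $u$ on these sites, apply $V_\ell^\dagger$ on each panel and collect the $k$-th entries in $\hat u_k\in\mathbb C^J$. We call the $\hat u_k$ the *coefficients* of $u$. A matrix $M$ on these sites has *symbols* $\Lambda_k\in\mathbb C^{J\times J}$ if $\widehat{(Mu)}_k=\Lambda_k\hat u_k$ for all $u$ and all $k<2^\ell$.

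**Lemma 3.2.** *Under Condition 3.1 the following hold.*

1. *The restriction of $C$ to $J$ distinct panels of level $\ell$ has symbols. They are obtained from $J^22^\ell$ kernel values and $J^2$ transforms.*
2. *If $M$ has symbols $\Lambda_k$, then $|M|=\prod_k|\Lambda_k|$, and $M$ is positive definite exactly when all $\Lambda_k$ are. Restricting $M$ to a sublist, or taking the Schur complement of an invertible block indexed by a sublist, performs the same operation on every $\Lambda_k$.*
3. *Split each of $J$ panels of level $\ell+1$ into two panels of level $\ell$, listing all first halves before all second halves. For $k<2^\ell$ put*
$$
U_{\ell k}=\frac1{\sqrt2}\begin{bmatrix}I_J&I_J\\ wI_J&-wI_J\end{bmatrix},\qquad w=\chi_k(2^\ell).
$$
*Then coefficients $\hat u_k$ and symbols $\Lambda_k$ of level $\ell+1$ become, at level $\ell$,*
$$
U_{\ell k}\begin{bmatrix}\hat u_k\\ \hat u_{k+2^\ell}\end{bmatrix}
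\qquad\text{and}\qquad
U_{\ell k}\begin{bmatrix}\Lambda_k&0\\0&\Lambda_{k+2^\ell}\end{bmatrix}U_{\ell k}^\dagger.\tag{3.1}
$$

*Proof.* For panels starting at $(t,s)$ and $(t',s')$, (2.3) gives
$$
x_{t,s+i}-x_{t',s'+i'}=(x_{ts}-x_{t's'})+z_{i\boxminus i'}.
$$
The noise adds a multiple of the identity if the panels coincide, and nothing otherwise. Each block of $C$ is therefore a convolution matrix, and (2.5) proves the first claim.

The second claim holds because $u\mapsto(\hat u_k)_k$ is unitary and acts on each panel separately.

For the third, let $v_k$ be column $k$ of $V_\ell$. By (2.3) and (2.4), columns $k$ and $k+2^\ell$ of $V_{\ell+1}$ are $2^{-1/2}(v_k;wv_k)$ and $2^{-1/2}(v_k;-wv_k)$, where a semicolon denotes stacking. Expanding $u$ in these columns gives the formula for coefficients. The formula for symbols follows because $U_{\ell k}$ is unitary. ∎

### 3.2. Algorithms for Gram Matrix Calculations

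Fix a top level $m\ge0$. For $0\le\ell\le m$, let $\mathcal P_\ell$ consist of the $T$ panels of level $\ell$ that contain the first unobserved sites $(t,n_t)$. We call these panels *pending*. Let $\mathcal F_m$ consist of all panels of level $m$ contained in $\mathcal I$. For $\ell<m$, let $\mathcal F_\ell$ consist of those halves of panels in $\mathcal P_{\ell+1}$ that are contained in $\mathcal I$. We call the panels in $\mathcal F_\ell$ *full*.

If binary digit $\ell<m$ of $n_t$ is one, the pending panel of task $t$ at level $\ell+1$ splits into a full half and a pending half. If the digit is zero, its first half is pending and its second half is entirely unobserved and is discarded. Put $\mathcal I_\ell=\mathcal F_m\cup\dots\cup\mathcal F_\ell$. This union is disjoint, and
$$
\mathcal I_0=\mathcal I,\qquad \mathcal I\cap\mathcal P_\ell=\mathcal I\setminus\mathcal I_\ell,\qquad \mathcal F_\ell\cup\mathcal P_\ell\subseteq\mathcal P_{\ell+1}\quad(\ell<m).\tag{3.2}
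$$

As an example, take $(n_1,n_2,n_3)=(11,5,1)$ and $m=2$. The index ranges of the panels are as follows.

| level | full, task 1 | full, task 2 | full, task 3 | pending, tasks 1, 2, 3 |
|---|---|---|---|---|
| 2 | 0–3 and 4–7 | 0–3 | none | 8–11, 4–7, 0–3 |
| 1 | 8–9 | none | none | 10–11, 4–5, 0–1 |
| 0 | 10 | 4 | 0 | 11, 5, 1 |

At level 2 there are four $6\times6$ symbols, and eliminating the full panels leaves four $3\times3$ symbols. Halving and discarding gives two $4\times4$ symbols at level 1, which reduce to two $3\times3$ symbols. At level 0 a single $6\times6$ symbol remains.

In general, for $\ell<m$, let $H_{\ell k}$ consist of the rows of the $2T\times2T$ matrix $U_{\ell k}$ that correspond to $\mathcal F_\ell\cup\mathcal P_\ell$, with the full panels first. It has at most two nonzero entries in each row and column. An empty matrix has determinant one, and eliminating it changes nothing.

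**Algorithm 1 (factorization and determinant).**

1. Compute the symbols $\Lambda_{mk}$ of $C$ on $\mathcal F_m\cup\mathcal P_m$.
2. For $\ell=m,\dots,0$ and each $k<2^\ell$:
   - If $\ell<m$, set $\Lambda_{\ell k}=H_{\ell k}\operatorname{diag}(S_{\ell+1,k},S_{\ell+1,k+2^\ell})H_{\ell k}^\dagger$.
   - Partition $\Lambda_{\ell k}=\begin{bmatrix}A_{\ell k}&B_{\ell k}\\B_{\ell k}^\dagger&D_{\ell k}\end{bmatrix}$ according to $\mathcal F_\ell$ and $\mathcal P_\ell$.
   - Compute and store $|A_{\ell k}|$, $A_{\ell k}^{-1}$, $W_{\ell k}=A_{\ell k}^{-1}B_{\ell k}$, and $S_{\ell k}=D_{\ell k}-B_{\ell k}^\dagger W_{\ell k}$.
3. Return $\prod_{\ell,k}|A_{\ell k}|$, or the corresponding sum of logarithms.

**Algorithm 2 (linear solve).**

1. Extend $y$ by zero, and compute its coefficients $u_{mk}$ on $\mathcal F_m\cup\mathcal P_m$.
2. For $\ell=m,\dots,0$ and each $k<2^\ell$:
   - If $\ell<m$, set $u_{\ell k}=H_{\ell k}(r_{\ell+1,k};r_{\ell+1,k+2^\ell})$.
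   - Partition $u_{\ell k}=(e_{\ell k};u'_{\ell k})$ as above, and set $r_{\ell k}=u'_{\ell k}-B_{\ell k}^\dagger A_{\ell k}^{-1}e_{\ell k}$.
3. Set $b_{00}=0$. For $\ell=0,\dots,m$ and each $k<2^\ell$:
   - Set $a_{\ell k}=(A_{\ell k}^{-1}e_{\ell k}-W_{\ell k}b_{\ell k};\,b_{\ell k})$.
   - If $\ell<m$, set $(b_{\ell+1,k};b_{\ell+1,k+2^\ell})=H_{\ell k}^\dagger a_{\ell k}$.
4. Return the restriction to $\mathcal I$ of the vector with coefficients $a_{mk}$.

For $T=1$, each level $\ell<m$ of Algorithm 1 replaces pairs of eigenvalues by their arithmetic mean if digit $\ell$ of $n_1$ is zero, and by their harmonic mean if it is one.

**Theorem 3.3 (Exactness).** *Under Condition 3.1, for every $m\ge0$, all $A_{\ell k}$ are positive definite, Algorithm 1 returns $|\tilde K|$, and Algorithm 2 returns $\tilde K^{-1}y$.*

*Proof.* Put $\mathcal I_{m+1}=\emptyset$. For $0\le\ell\le m+1$ define, on all sites,
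$$
C_\ell=C-C(\cdot,\mathcal I_\ell)C(\mathcal I_\ell,\mathcal I_\ell)^{-1}C(\mathcal I_\ell,\cdot),\qquad
p_\ell=C(\cdot,\mathcal I_\ell)C(\mathcal I_\ell,\mathcal I_\ell)^{-1}y|_{\mathcal I_\ell}.
$$
Only principal submatrices of $\tilde K$ are inverted. For $\ell\le m$, let $A_\ell=C_{\ell+1}(\mathcal F_\ell,\mathcal F_\ell)$ and $e_\ell=(y-p_{\ell+1})|_{\mathcal F_\ell}$. The matrix $A_\ell$ is a Schur complement in $C(\mathcal I_\ell,\mathcal I_\ell)$, so it is positive definite. Block Gaussian elimination in the order $\mathcal F_m,\dots,\mathcal F_0$ gives
$$
\begin{aligned}
C_\ell&=C_{\ell+1}-C_{\ell+1}(\cdot,\mathcal F_\ell)A_\ell^{-1}C_{\ell+1}(\mathcal F_\ell,\cdot),\\
p_\ell&=p_{\ell+1}+C_{\ell+1}(\cdot,\mathcal F_\ell)A_\ell^{-1}e_\ell,
\end{aligned}\tag{3.3}
$$
and
$$
|\tilde K|=\prod_\ell|A_\ell|,\qquad y^\intercal\tilde K^{-1}y=\sum_\ell e_\ell^\intercal A_\ell^{-1}e_\ell.\tag{3.4}
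$$

We claim that, for each $\ell\le m$:

- (i) On $\mathcal F_\ell\cup\mathcal P_\ell$, the matrix $C_{\ell+1}$ has symbols $\Lambda_{\ell k}$ and the vector $y-p_{\ell+1}$ has coefficients $u_{\ell k}$.
- (ii) On $\mathcal P_\ell$, the matrix $C_\ell$ has symbols $S_{\ell k}$ and the vector $y-p_\ell$ has coefficients $r_{\ell k}$.

Statement (i) holds for $\ell=m$ by construction. By (3.3) and Lemma 3.2(2), (i) implies (ii) at the same level. By (3.2) and Lemma 3.2(3), (ii) at level $\ell+1$ implies (i) at level $\ell$. This proves the claim. In particular $A_\ell$ has symbols $A_{\ell k}$. These are therefore positive definite, and (3.4) gives the determinant.

Now let $\alpha=\tilde K^{-1}y$, extended by zero outside $\mathcal I$. After the unknowns in $\mathcal I_{\ell+1}$ are eliminated from $\tilde K\alpha=y$, the rows indexed by $\mathcal F_\ell$ read
$$
A_\ell\,\alpha|_{\mathcal F_\ell}+C_{\ell+1}(\mathcal F_\ell,\mathcal P_\ell)\,\alpha|_{\mathcal P_\ell}=e_\ell.
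$$
Here we used $\mathcal I\cap\mathcal P_\ell=\mathcal I\setminus\mathcal I_\ell$. Hence, if the $b_{\ell k}$ are the coefficients of $\alpha$ on $\mathcal P_\ell$, then the $a_{\ell k}$ are its coefficients on $\mathcal F_\ell\cup\mathcal P_\ell$. Since $\alpha$ vanishes on the discarded halves, inverting (3.1) shows that the $b_{\ell+1,k}$ are its coefficients on $\mathcal P_{\ell+1}$. This induction starts at level zero, because $\alpha$ vanishes on $\mathcal P_0$. At level $m$ it shows that the output is $\alpha|_{\mathcal I}$. ∎

### 3.3. Complexity Analysis

We now choose the top level from the average sample size:
$$
m=\lfloor\log_2(N/T)\rfloor.\tag{3.5}
$$

**Theorem 3.4 (Fast MTGP costs for arbitrary sample sizes).** *Suppose Condition 3.1 holds.*

1. *Algorithm 1 computes $|\tilde K|$ and the factorization with $O(TN)$ kernel evaluations,*
$$
O\big(TN(d+\log(2N/T))+T^{\beta-1}N\big)
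$$
*computations in total, and $O(TN)$ storage.*
2. *Afterwards, each of $\tilde Ky$ and $\tilde K^{-1}y$ costs $O(N\log(2N/T)+TN)$.*
3. *Both losses (2.1) and both mean estimates (2.2) can be computed within the bounds of part 1. For product kernels, so can the gradients of both losses with respect to all hyperparameters.*

*Proof.* By (3.5), $\mathcal F_m$ has at most $N/2^m<2T$ panels. Every other $\mathcal F_\ell$ and every $\mathcal P_\ell$ has at most $T$ panels. Thus all symbols have order at most $3T$.

Step 1 of Algorithm 1 uses at most $9T^22^m$ kernel values and $9T^2$ transforms of length $2^m$. Step 2 visits fewer than $2^{m+1}$ pairs $(\ell,k)$, each requiring $O(T^\beta)$ computations and $O(T^2)$ storage. Since $T2^m\le N$, part 1 follows.

Algorithm 2 uses at most $6T$ transforms of length $2^m$, and $O(T^2)$ computations for each pair $(\ell,k)$. To form $\tilde Ky$, multiply the coefficients $u_{mk}$ by $\Lambda_{mk}$, transform back, and restrict to $\mathcal I$. This proves part 2.

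For part 3, run Algorithm 2 on all $T+1$ columns of $Y=[E^\intercal,y]$ together. This takes $O(T^2)$ transforms, and $O(T^\beta)$ computations for each pair $(\ell,k)$. With $X=\tilde K^{-1}Y$, the matrices
$$
Y^\intercal X=Y^\intercal\tilde K^{-1}Y,\qquad X^\intercal X=Y^\intercal\tilde K^{-2}Y
$$
each require $O(N/T)$ products of matrices of order $O(T)$. They give the systems (2.2) and the quadratic forms in (2.1).

Given the kernel values, the calculation so far is a sequence of fixed linear maps, matrix products, inverses, and log-determinants. Its operands occupy $O(TN)$ storage in total. The rules
$$
\mathrm d(AB)=(\mathrm dA)B+A\,\mathrm dB,\quad \mathrm d(A^{-1})=-A^{-1}(\mathrm dA)A^{-1},\quad \mathrm d\log|A|=\operatorname{trace}(A^{-1}\mathrm dA),
$$
and their adjoints, use a bounded number of operations of the same kinds and sizes. Add a common parameter $s$ to all noise variances and propagate the derivative in $s$ forward. At a constant multiple of the cost, this gives
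$$
\tfrac{\mathrm d}{\mathrm ds}\log|\tilde K+sI|\big|_{s=0}=\operatorname{trace}\tilde K^{-1},
$$
and hence the GCV loss.

Finally, apply the adjoint rules in reverse order to the calculation of either loss. Within the same bounds, this gives its derivatives with respect to $\tau$, the noise variances, and the $O(TN)$ kernel values. Applying the chain rule to one kernel value at a time gives the derivatives with respect to $R$ and the parameters of $Q$ in $O(TNd)$ computations. Passing from $R$ to $\Gamma$ and $\zeta$ costs $O(T^\beta)$, and $T\le N$. ∎

**Corollary 3.5.** *Under Condition 3.1 with $d,T=O(1)$, all quantities in Theorem 3.4 require $O(N\log N)$ computations and $O(N)$ storage, uniformly in $n_1,\dots,n_T$.*

Even with $\beta=3$, our bounds never exceed the order of those in Theorem 2.1. For $n_1\ge\dots\ge n_T$, Chebyshev's sum inequality and convexity give
$$
\sum_t(T-t+1)n_t(d+\log n_t)\ge\tfrac{T+1}2N(d+\log(N/T)).
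$$
The partial sum $n_1+\dots+n_{t-1}$ is at least $(t-1)n_t$ and at least $(t-1)N/T$. The second sum in Theorem 2.1 is therefore at least $(N/T)\sum_t(t-1)^2$, which is $\Omega(T^2N)$ for $T\ge2$. Lastly, $N^2/n_T\ge TN$. For sizes $(n,1)$, the work falls from order $n^2$ to $n\log n$, and the storage from $n^2$ to $n$. Note that we represent $\tilde K^{-1}$ by a factorization, whereas [15] stores the entries of its transform.

**Remark 3.6 (Failed runs).** Suppose $F$ arbitrary sites are removed from $\mathcal I$, leaving $N\ge T+F$ observations. Declare a panel pending also when it contains a removed site. A panel that is not pending is still either contained in $\mathcal I$ or disjoint from it, so (3.2) remains true. There are at most $T+F$ pending panels per level. Parts 1 and 2 of Theorem 3.4 thus hold, with the same proofs, with $T+F$ in place of $T$.

### 3.4. Extensions for Sequential Bayesian Cubature

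Consider a product kernel with $\int Q(x,x')\,\mathrm dx'=\gamma$ for every $x$. The vector of task integrals has prior covariance $\gamma R$, and its covariance with $y$ is $\gamma RE$. As in [15], its posterior mean and covariance are therefore
$$
\tau+\gamma RE\tilde K^{-1}y_\tau\qquad\text{and}\qquad\gamma R-\gamma^2R(E\tilde K^{-1}E^\intercal)R.
$$
Both follow from $Y^\intercal\tilde K^{-1}Y$ in $O(T^\beta)$ computations, so Theorem 3.4 covers cubature for arbitrary sample sizes. These quantities and the MLE loss can also be maintained one observation at a time.

**Theorem 3.7 (Sequential updates).** *Fix a kernel, shifts, and noise variances as in Condition 3.1, and start with all $n_t=0$. In each round some task, which may be chosen adaptively, is observed at its next site. Suppose every resulting Gram matrix is positive definite. Then $\log|\tilde K|$ and $Y^\intercal\tilde K^{-1}Y$ can be reported after each of the first $N$ rounds with*
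$$
O\big(N(T^2d+T^\beta\log(2N))\big)
$$
*computations in total and $O(T^2N)$ storage.*

*Proof.* The proof of Theorem 3.3 allows empty tasks, and it applies with the matrix $Y$ in place of $y$. Keep $m$ equal to the least integer with $2^m>\max_tn_t$. Then $\mathcal F_m$ is empty, $p_m=0$, and $2^m\le2N$. For each level $\ell$ we keep a record of:

- the symbols $S_{\ell k}$ and the coefficients of $p_\ell$ on $\mathcal P_\ell$;
- the coefficients of $Y$ on $\mathcal F_\ell$;
- the sums of $\log|A_j|$ and of $e_j^\intercal A_j^{-1}e_j$ over $j\ge\ell$.

These records take $O(T^22^m)$ storage. By (3.4), the record at level zero contains the required output. The record at level $\ell$ depends only on the integers $\lfloor n_t/2^\ell\rfloor$ and the data on $\mathcal I_\ell$. By (3.1) and (3.3), it can be rebuilt in $O(2^\ell T^\beta)$ computations from the record at level $\ell+1$ and the coefficients of $Y$ on $\mathcal F_\ell$.

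Suppose a round raises $n_t$ to an odd multiple of $2^\nu$. If $\nu=m$, first increase $m$ by one and compute the new top symbols, at cost $O(T^22^m(d+m))$. Summed over all rounds, these costs are $O(T^2N(d+\log(2N)))$.

The records above level $\nu$ are now correct. The new site and the old full panels of task $t$ at levels $0,\dots,\nu-1$ together form its new full panel at level $\nu$. The coefficients of $Y$ on that panel follow by inverting (3.1) at successive levels, in $O(T2^\nu)$ computations. The full panels of the other tasks do not change. We then rebuild levels $\nu,\dots,0$ in $O(2^\nu T^\beta)$ computations.

Each value of $\nu$ occurs in at most $N/2^\nu$ rounds, and $\nu\le\log_2N$. Summing over $\nu$ completes the proof. ∎

## 4. Lower Bounds

### 4.1. Setting

We consider deterministic methods that access the kernel through its values and are correct for every product kernel satisfying Condition 3.1. For arithmetic costs we use straight-line programs over $\mathbb C$, with operations $+,-,\times,/$ and arbitrary constants. Their inputs are kernel values, noise variances, and $y$. No divisor may vanish on an admissible input.

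Let $\Phi(r,n)$ be the least length of a program that transforms $r$ independent vectors of length $n=2^m$. It is nondecreasing and subadditive in $r$, and $\Phi(r,n)=O(rn\log(2n))$. Our algorithms are programs of this kind. They need no conjugation of inputs, since $B_{\ell k}^\dagger$ is the stored lower left block of $\Lambda_{\ell k}$. With $m$ as in (3.5) and $n=2^m$, the proof of Theorem 3.4 shows that they can be implemented with length
$$
O\big(\Phi(T^2,n)+T^\beta n\big).\tag{4.1}
$$

We use four standard facts; see [6, Chapters 7, 14, and 15].

- **(F1)** If no divisor in a program of length $L$ vanishes at the origin, the homogeneous cubic part of its output has a division-free program of length $O(L)$. One computes with Taylor series truncated after degree three (Strassen).
- **(F2)** If a function has a program of length $L$, all its first partial derivatives have a joint program of length $O(L)$ [3].
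- **(F3)** A bilinear map with a program of length $L$ has rank at most $2L$. Rank is unchanged by invertible linear maps on either argument or on the output.
- **(F4)** The rank of $n$ independent products of $q\times q$ matrices is at least $nq^\omega$. This is a case of the asymptotic sum inequality [12].

Order the tasks so that $n_1\ge\dots\ge n_T$. Let $\bar n$ be the least power of two with $\bar n\ge n_1$, and put
$$
Z=\{z_j:j<\bar n\},\qquad w_{tt'j}=\Delta_t-\Delta_{t'}+z_j\quad(t<t',\ j<\bar n).
$$
Call the design *separated* if $|Z|=\bar n$, no $w_{tt'j}$ lies in $Z$, and the sets $\{w_{tt'j},-w_{tt'j}\}$ are pairwise disjoint. This excludes coincidences such as equal shifts. Separated shifts exist in both pairings whenever $|Z|=\bar n$: choose $p$ with $2^pZ\subset\mathbb Z^d$, and take $\Delta_t=(2^{-p-2t},0,\dots,0)$.

**Lemma 4.1.** *Let the design be separated. For every real array $\kappa=(\kappa_{tt'}(j))_{t<t',\,j<\bar n}$ with $\|\kappa\|_1<1/4$, there is a product kernel satisfying Condition 3.1, with zero noise, whose Gram matrix has blocks*
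$$
\tilde K_{tt}=I,\qquad \tilde K_{tt'}(i,i')=\kappa_{tt'}(i\boxminus i')\quad(t<t').
$$
*As a function of $\kappa$, each kernel value is a constant or a constant multiple of one entry.*

*Proof.* Set $R=(I+\mathbf 1\mathbf 1^\intercal)/2$. Set $\hat Q(0)=1$, $\hat Q(\pm w_{tt'j})=2\kappa_{tt'}(j)$, and $\hat Q=0$ elsewhere. Separation makes this well defined. The function $\hat Q$ is even and satisfies $\sum_{x\ne0}|\hat Q(x)|<1$. Every Gram matrix of $Q$ at distinct points is thus strictly diagonally dominant, and so positive definite. The matrix $\tilde K$ is a principal submatrix of the Kronecker product of $R$ with such a matrix. The block formulas follow from (2.3). ∎

### 4.2. Optimality

**Theorem 4.2.** *For a separated design in either pairing, the following hold with absolute implied constants.*

1. *Finding $|\tilde K|$ requires at least $(T-1)N/2$ kernel evaluations in the worst case. Any continuous encoding of $\tilde K$ that determines the map $y\mapsto\tilde K^{-1}y$ uses at least $(T-1)N/2$ real numbers.*
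2. *For every power of two $n\le n_1$, a program for $\tilde K^{-1}y$ has length $\Omega(\Phi(1,n)+N)$.*
3. *If $T\ge3$ and all $n_t$ equal a power of two $n$, a program for $|\tilde K|$ has length $\Omega(\Phi(T^2,n)+T^\omega n)$.*

*Proof.* **Part 1.** In Lemma 4.1, each $\kappa_{tt'}(j)$ with $j<n_t$ is an entry of $\tilde K$. By Chebyshev's sum inequality, there are $\sum_t(T-t)n_t\ge(T-1)N/2$ such variables. Run the method at $\kappa=0$, where $\tilde K=I$. If it makes fewer than $(T-1)N/2$ evaluations, one of these variables affects none of them. Changing that variable to a small nonzero value leaves the output unchanged. However, it makes $|\tilde K|<1$, by the strict case of Hadamard's inequality. This is a contradiction.

An encoding as in the statement is continuous and injective on an open ball in these variables. Invariance of domain gives the bound on its size.

**From convolutions to transforms.** The remaining parts use Bluestein's identity [4] and its binary analogue. Let $n=2^m\ge2$; for $n=1$ there is nothing to transform. In the lattice case put $\rho(i)=nv(i)$ and $c(i)=e^{\pi\iota\rho(i)^2/n}$. In the digital case put $\rho(i)=i$ and $c(i)=\iota^{\sum_pi_p}$. In both cases $\rho$ permutes $G_m$, the function $c$ is even on $G_m$, and
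$$
c(j\boxminus i)=c(j)c(i)\overline{\chi_{\rho(j)}(i)}.
$$
Consequently
$$
(V_m^\dagger u)_{\rho(j)}=n^{-1/2}\,\overline{c(j)}\,\big(c*(\bar cu)\big)(j).\tag{4.2}
$$
A transform therefore costs one convolution with $c$ and $2n$ multiplications.

**Part 2.** Let the program have length $L$. Take zero noise and $R=I$. If $\hat Q(0)=2$ and $\hat Q=0$ elsewhere, then $\tilde K=2I$, which shows that $L\ge N$.

Let $h$ be the real or imaginary part of $c$. For sufficiently large $\sigma$, we have $(\sigma I+M_h)^{-1}=M_\phi$, where $\phi$ is real and even and $\phi(0)>\sum_{j\ne0}|\phi(j)|$. Set $\hat Q(z_j)=\phi(j)$ for $j<n$, and $\hat Q=0$ elsewhere. This kernel is admissible by diagonal dominance. The first $n$ sites of task 1 have Gram matrix $M_\phi$ and are uncorrelated with all other observed sites. With this kernel fixed, the program computes $u\mapsto\sigma u+h*u$. Using both choices of $h$ and (4.2), we obtain $\Phi(1,n)\le2L+O(n)=O(L)$.

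**Part 3.** Let the program have length $L$, and put $q=\lfloor T/3\rfloor$. Divide the first $3q$ tasks into three consecutive groups of size $q$. Use the kernels of Lemma 4.1, setting to zero every variable that does not join two different groups. Substitution gives a program of length $O(L)$ in the remaining variables, with no divisor vanishing at the origin. It computes $|I+X|$, where
$$
X=\begin{bmatrix}0&X_{12}&X_{13}\\X_{12}^\intercal&0&X_{23}\\X_{13}^\intercal&X_{23}^\intercal&0\end{bmatrix}
$$
and each nonzero block is a $q\times q$ array of convolution matrices.

Since $\operatorname{trace}X=0$, Newton's identities show that the cubic part of $|I+X|$ is
$$
\tfrac13\operatorname{trace}X^3=2\operatorname{trace}(X_{12}X_{23}X_{13}^\intercal)
=2n\sum_{t,t',t''}\sum_{j<n}(\kappa_{tt'}*\kappa_{t't''})(j)\,\kappa_{tt''}(j).
$$
Here $t,t',t''$ range over the first, second, and third group. Apply (F1), and then use (F2) to differentiate in the variables $\kappa_{tt''}(j)$. After setting those variables to zero, we have a division-free program of length $O(L)$ for the bilinear map
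$$
\big((\kappa_{tt'}),(\kappa_{t't''})\big)\longmapsto\Big(\sum_{t'}\kappa_{tt'}*\kappa_{t't''}\Big)_{t,t''}.\tag{4.3}
$$
This is a polynomial identity, so the program is valid for all complex inputs.

By (2.5), invertible linear maps turn (4.3) into $n$ independent products of $q\times q$ matrices. Facts (F3) and (F4) give $L=\Omega(nq^\omega)$. In particular $L=\Omega(nq^2)$.

Next fix $\kappa_{t't''}=c$ if $t''=t'+q$, and $\kappa_{t't''}=0$ otherwise. Then (4.3) convolves $q^2$ independent vectors with $c$. By (4.2),
$$
\Phi(q^2,n)\le O(L)+2nq^2=O(L).
$$
Finally $T\le5q$, so $T^\omega=O(q^\omega)$ and $\Phi(T^2,n)\le25\,\Phi(q^2,n)$. ∎

For separated designs we can now compare the bounds.

- For $T\ge2$ and all sample sizes, the number of kernel evaluations and the size of the stored factorization in Theorem 3.4 have optimal order.
- For fixed $T$ and all sample sizes, part 2 matches (4.1) up to a constant.
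- For growing $T$, part 3 matches (4.1) up to the factor $T^{\beta-\omega}$, where $\beta-\omega$ is arbitrarily small. Up to this factor, the equal allocation is the hardest allocation of $N=T2^m$ samples.

## 5. Conclusions and Future Work

We have shown that exact fast MTGP fitting needs neither balanced sample sizes nor powers of two. For a fixed number of tasks and a fixed dimension, every allocation can be fitted with $O(N\log N)$ work and linear storage. Observations can also be added individually at amortized cost $O(\log N)$.

Our results concern exact arithmetic. We have not carried out numerical experiments or a rounding error analysis, and both would be useful next steps. The lower bounds apply to methods that accept a general shift-invariant kernel. They leave open whether a particular kernel family, or specially chosen shifts, permits a smaller dependence on $T$.

## References

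1. J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou, *More asymmetry yields faster matrix multiplication*, Proc. SODA, 2025.
2. E. Arıkan, *Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels*, IEEE Trans. Inform. Theory, 55 (2009).
3. W. Baur and V. Strassen, *The complexity of partial derivatives*, Theoret. Comput. Sci., 22 (1983).
4. L. Bluestein, *A linear filtering approach to the computation of discrete Fourier transform*, IEEE Trans. Audio Electroacoust., 18 (1970).
5. E. V. Bonilla, K. M. A. Chai, and C. K. I. Williams, *Multi-task Gaussian process prediction*, Proc. NIPS, 2007.
6. P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic Complexity Theory*, Springer, 1997.
7. L. Ducas and T. Prest, *Fast Fourier orthogonalization*, Proc. ISSAC, 2016.
8. J. R. Gardner, G. Pleiss, D. Bindel, K. Q. Weinberger, and A. G. Wilson, *GPyTorch: Blackbox matrix-matrix Gaussian process inference with GPU acceleration*, Proc. NeurIPS, 2018.
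9. R. Jagadeeswaran and F. J. Hickernell, *Fast automatic Bayesian cubature using lattice sampling*, Stat. Comput., 29 (2019).
10. OpenAI, *An upper bound of 9/4 for the matrix multiplication exponent*, preprint, github.com/openai/math, 2026.
11. Z. Ren, C. Zheng, D. Li, and Y. Zhao, *Successive cancellation decoding for general monotone chain polar codes*, arXiv:2509.03128, 2025.
12. A. Schönhage, *Partial and total matrix multiplication*, SIAM J. Comput., 10 (1981).
13. E. Snelson and Z. Ghahramani, *Sparse Gaussian processes using pseudo-inputs*, Proc. NIPS, 2005.
14. E. Solomonik, *Sparse LDL, LU, and inverse butterfly factorization via tree decomposition*, arXiv:2504.20305, 2025.
15. A. G. Sorokin, P. Robbe, Y.-C. Liu, S. Mak, and F. J. Hickernell, *Fast multitask Gaussian processes, with application to surrogate modeling of the quark-gluon plasma*, arXiv:2603.16014, 2026.
16. V. Strassen, *Gaussian elimination is not optimal*, Numer. Math., 13 (1969).
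17. X. Zeng, K.-T. Leung, and F. J. Hickernell, *Error analysis of splines for periodic problems using lattice designs*, in Monte Carlo and Quasi-Monte Carlo Methods 2004, Springer, 2006.
18. X. Zeng, P. Kritzer, and F. J. Hickernell, *Spline methods using integration lattices and digital nets*, Constr. Approx., 30 (2009).
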